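\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Power-of-$d$ Load Balancing in Heavy Traffic\\ and the Value of Server Speed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power-of-$d$ dispatcher can use server speeds twice: when it chooses which servers to query, and when it assigns the job to one of them. We determine what each use is worth in heavy traffic. We consider $k$ first-come first-served servers with finitely many speeds, a fixed $d\ge2$, and a load $\lambda\to1$ with $k(1-\lambda)\to\infty$. Queries are drawn independently for each job. Job sizes are unknown to the dispatcher and have a bounded, Lipschitz mean residual life, as all phase-type and all increasing-hazard-rate distributions do.

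We show that the least achievable mean response time is $K^*\log\frac1{1-\lambda}+O(1)$ for an explicit $K^*$, and we give a load-independent policy that attains it. If the assignment rule never favors a longer queue, then the best coefficient over all querying rules is that of a homogeneous system. For speed ratio $r$, the worst-case loss is a factor $\Theta(\log r)$ with phase-type sizes and $\Theta(\sqrt r)$ with sizes bounded away from zero. As a special case, we obtain the mean response time of the classical JSQ-$d$ policy with non-exponential sizes, up to an additive constant. Our proofs do not assume asymptotic independence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large server farms mix machines of different speeds, and their dispatchers can afford to query only a few machines per job. Gardner, Abdul Jaleel, Wickeham and Doroudi~\cite{gardner} pointed out that such a ``power of $d$'' dispatcher has two decision points, querying and assignment, and can use speed information at either one. They designed policies that use it at both, and argued from numerical evidence that one decision point does not suffice.

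Their work raises two questions. How low can mean response time be made when both decisions are made in the best possible way? And how much is lost by giving up one of them? Both questions range over all policies, while even the simplest policy is hard to analyze. For Join-the-Shortest-Queue-$d$ (JSQ-$d$) with identical servers and exponential job sizes, Mitzenmacher~\cite{mitz} showed that the many-server mean response time grows like $\log\frac1{1-\lambda}/\log d$ as the load $\lambda$ tends to one. To our knowledge, no counterpart has been proved for non-exponential sizes under first-come first-served (FCFS) scheduling.

We answer both questions in heavy traffic. The number of queries $d\ge2$ and the finitely many server speeds are fixed, $\lambda\to1$, and the number of servers $k$ satisfies $k(1-\lambda)\to\infty$. This covers the usual order of limits, in which $k\to\infty$ first, as well as the Halfin--Whitt regime. Querying is static, and job sizes are unknown to the dispatcher. We assume that the mean residual job size is bounded and Lipschitz, which allows all phase-type distributions and constant sizes, but excludes heavy tails.

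The answers involve a single function of the job size distribution. For $\nu>1$, let $e^{-I(\nu)}$ be the probability that a busy period of an M/G/1 queue with load $\nu$ ever ends. For exponential sizes, $I(\nu)=\log\nu$. Suppose that a server is queried $\nu$ times per mean service time. Even if it accepts every job that queries it, a queue of $Q$ jobs runs dry with probability about $e^{-I(\nu)Q}$. Servers can afford to be idle only a fraction $O(1-\lambda)$ of the time, so this server must hold about $\log\frac1{1-\lambda}/I(\nu)$ jobs. Queries therefore buy shorter queues, and they buy them most cheaply at slow servers.

Let a fraction $q_j$ of the servers have speed $\mu_j$, where $\sum_jq_j\mu_j=1$. In the setting above, we prove the following.
\begin{itemize}
\item The least mean response time of any power-of-$d$ policy is $K^*\log\frac1{1-\lambda}+O(1)$, where
\[
K^*=\min\Big\{\sum_j\frac{q_j}{I(\nu_j)}\;:\;\sum_jq_j\mu_j\nu_j=d,\ \ \nu_j>1\Big\}
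\]
and speed classes may be subdivided. An optimal policy queries class $j$ with intensity $\nu_j$ and joins the queried server with the smallest $I(\nu_j)Q$ (Theorem~\ref{thm:opt}).
\item If the assignment rule never favors a longer queue, the best possible coefficient is $1/I(d)$, whatever the speeds. This exceeds $K^*$ unless all speeds are equal. If instead querying is uniform, the best coefficient is $\sum_jq_j/I(d/\mu_j)$ under a pooling condition, and the system is unstable when that condition is strictly violated (Theorem~\ref{thm:one}).
\item Over systems with speed ratio at most $r$, the largest ratio of $1/I(d)$ to $K^*$ is asymptotic to $\log r/\log d$ for exponential sizes. It is $\Theta(\sqrt r)$ for sizes bounded away from zero (Theorem~\ref{thm:price}).
\end{itemize}
The upper bounds all come from one formula (Theorem~\ref{thm:formula}), which also covers several standard policies. For identical servers it says that JSQ-$d$ has mean response time
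\[
\frac{1}{I(d)}\log\frac1{1-\lambda}+O(1).
\]

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model and the policies. All proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:numerical} evaluates the formulas, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

JSQ-$d$ was first analyzed for identical exponential servers~\cite{mitz,vdk}. Hellemans and Van Houdt~\cite{hvh} found the coefficient of $\log\frac1{1-\lambda}$ for a range of related policies, again for identical servers and exponential sizes, by studying mean field fixed points. For finite exponential systems with growing $d$, the typical queue length is identified in~\cite{bfl,vcm}.

Much less is known for other size distributions. Bramson, Lu and Prabhakar proved asymptotic independence for JSQ-$d$ under FCFS when the hazard rate is decreasing or the load is small~\cite{blp}, and they studied the tail of the limiting queue length at a fixed load~\cite{blptail}. Aghajani and Ramanan~\cite{ar} obtained the transient hydrodynamic limit. Hellemans, Kielanski and Van Houdt~\cite{hkvh} applied the cavity method to other policies, which keep queue lengths bounded, with phase-type sizes. They too found queue lengths that grow logarithmically at a rate that depends on the size distribution.

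For heterogeneous servers, the closest papers are~\cite{gardner} and its sequel~\cite{jaleel}. The sequel jointly optimizes querying and assignment, numerically and assuming asymptotic independence, over assignment rules that see only class and idleness. It treats rules that use queue lengths heuristically. We borrow its terminology of static and symmetric querying. Stability conditions like our pooling condition appear in~\cite{fc,mm,hlm}. Heavy-traffic optimality with a fixed number of servers is studied in~\cite{chenye,hlm}. In that regime delay is dominated by a term of order $1/(k(1-\lambda))$ that many policies share, whereas in ours that term vanishes. Policies that can consult every server achieve vanishing waiting time~\cite{bm,liuying}, but fall outside the power-of-$d$ setting.

Our proofs build on several known techniques. The two-sided exponential potential in Section~\ref{sec:scaled}, and its analysis through quartiles, are adapted from the balls-into-bins work of Peres, Talwar and Wieder~\cite{ptw}. Exponential test functions corrected for the job in service are in the spirit of~\cite{bdm}. Combining state-space collapse with a quadratic drift argument follows~\cite{es}. The step that yields the sharp coefficient is a bound on idle capacity with the exact exponent $I(\nu)$, matched by a lower bound that holds for every policy.

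\section{Model}
\label{sec:model}

There are $k$ servers, divided into finitely many classes. Class $j$ contains $q_jk$ servers of speed $\mu_j$, and different classes may have equal speeds. The capacity shares $\sigma_j=q_j\mu_j>0$ sum to one. We index servers by $i$ and classes by $j$, and write $\mu_i$ for the speed of server $i$, and similarly for other class parameters.

Jobs arrive as a Poisson process with rate $\lambda k$, where $\lambda<1$. We put
\[
\eps=1-\lambda,\qquad L=\log(1/\eps).
\]
Job sizes are independent copies of a random variable $S>0$ with mean one. A job of size $S$ takes time $S/\mu_i$ at server $i$. Each server works in FCFS order and has an unlimited buffer. The following assumption holds throughout.

\begin{assumption}
\label{ass}
The mean residual size $m(u)=\E[S-u\mid S>u]$ is bounded and Lipschitz on the set $\{u\ge0:\Prob(S>u)>0\}$.
\end{assumption}

Phase-type distributions satisfy this assumption, with or without a constant shift. So does every distribution with nondecreasing hazard rate, including constant and uniform sizes, because then $m(u)$ is nonincreasing and $u+m(u)$ is nondecreasing.

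\begin{definition}
\label{def:policy}
Fix $d\ge2$. A \textbf{power-of-$d$ policy} has two parts. The \textbf{querying rule} draws a nonempty set of at most $d$ servers for each job, from a fixed distribution and independently of everything else. The \textbf{assignment rule} immediately sends the job to one of these servers. It may use the entire past of the system, but it learns about a job's size only by watching that job being served.
\end{definition}

Our lower bounds apply to this whole class, and both rules may depend on $k$ and $\lambda$. Our upper bounds use much simpler policies. Let $Q_i$ be the number of jobs at server $i$.

\begin{definition}
\label{def:scaled}
A \textbf{symmetric} querying rule draws a class mix $(D_j)$, with $\sum_jD_j=d$, from a distribution that does not depend on $k$ or $\lambda$. It then queries $D_j$ servers of class $j$, uniformly without replacement. Its \textbf{intensities} are $\nu_j=\E[D_j]/\sigma_j$. It is \textbf{pooling} if, for every nonempty proper subset $J$ of the classes,
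\begin{equation}
\label{eq:pool}
\Prob(\text{all queried servers have classes in }J)<\sum_{j\in J}\sigma_j .
\end{equation}
Given weights $w_j>0$, the \textbf{scaled JSQ} assignment rule chooses a queried server with the smallest $w_iQ_i$, breaking ties uniformly.
\end{definition}

A pooling rule has $\nu_j>1$ for all $j$: apply (\ref{eq:pool}) to the complement of $\{j\}$, or note that $\nu_1=d$ if there is only one class.

Three baseline policies of~\cite{gardner} have this form. \emph{Uniform querying} draws the $d$ classes independently with probabilities $q_j$, so that $\nu_j=d/\mu_j$. Combined with $w_j=1$ it gives JSQ-$d$, and combined with $w_j=1/\mu_j$ it gives Shortest-Expected-Delay-$d$ (SED-$d$). Drawing the classes independently with probabilities $\sigma_j$ and using $w_j=1$ gives WJSQ-$d$, also called Balanced Routing~\cite{chenye}. This last querying rule is always pooling and has $\nu_j=d$.

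Let $N=\sum_iQ_i$. We start the system empty and define mean response time through Little's law:
\[
\E[T]=\limsup_{t\to\infty}\frac1{\lambda kt}\int_0^t\E[N(s)]\,ds .
\]
We call a policy \emph{stable} if $\E[T]<\infty$. Under scaled JSQ the empty state is a regeneration point, and from any state with $N\le n$ it is reached within a bounded time with probability bounded away from zero. Stability then implies positive recurrence, and $\E[T]$ is the usual stationary mean.

\section{Analysis}
\label{sec:analysis}

We write $C$ and $c$ for positive constants that may change from line to line. These, and the constants in $O(\cdot)$, never depend on $k$ or $\lambda$. They may depend on $d$, the $q_j$ and $\mu_j$, the size distribution, and any fixed class mix and weights. \emph{In heavy traffic} means for all sufficiently small $\eps$ and all sufficiently large $k\eps$.

\subsection{A single server}
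\label{sec:single}

Let $\bar G(u)=\Prob(S>u)$ and $\bar m=\sup m$. The function $u\mapsto\int_u^\infty\bar G$ has logarithmic derivative $-1/m(u)$, which has two consequences. First, $S$ has a hazard rate $h=(1+m')/m$ below the right end of its support, and $hm$ is bounded. There may be an atom at the right end. Second,
\[
\int_x^\infty\Prob(S-u>y\mid S>u)\,dy\le m(u)e^{-x/\bar m}.
\]
Hence $\varphi_\theta(u)=\E[e^{-\theta(S-u)}\mid S>u]$ satisfies
\begin{equation}
\label{eq:phi}
|\varphi_\theta(u)-1|\le2|\theta|\,m(u)\quad\text{and}\quad\varphi_\theta(u)\ge e^{-|\theta|\bar m}\qquad\text{for }\theta\ge-1/(2\bar m),
\end{equation}
where the second bound is Jensen's inequality.

Fix a small $\alpha_0>0$. For $\alpha\ge-\alpha_0$, define $\theta_\alpha$ by $\E[e^{-\theta_\alpha S}]=e^{-\alpha}$, so that $\theta_\alpha=\alpha+O(\alpha^2)$ near zero. The ratio
\[
\frac{\theta_\alpha}{1-e^{-\alpha}}=\Big(\int_0^\infty e^{-\theta_\alpha x}\bar G(x)\,dx\Big)^{-1}
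\]
is smooth on $(0,\infty)$, has positive derivative, and increases from $1$ to $\infty$. We define $I:(1,\infty)\to(0,\infty)$ to be its inverse. Thus
\begin{equation}
\label{eq:I}
\theta_\alpha=\nu(1-e^{-\alpha})\ \text{ if }\alpha=I(\nu),\qquad
\theta_\alpha<\nu(1-e^{-\alpha})\ \text{ if }0<\alpha<I(\nu).
\end{equation}
Equivalently, $z=e^{-I(\nu)}$ is the root in $(0,1)$ of the busy period equation $z=\E[e^{-\nu(1-z)S}]$.

Let $u_i$ be the service attained by the job in service at server $i$, with $u_i=0$ if the server is idle. Let $a_i$ be the current rate, given the past, at which jobs are assigned to server $i$. All of our test functions are built from
\[
Y_i=Q_i-1+m(u_i)\qquad\text{and}\qquad M_i(\alpha)=e^{-\alpha(Q_i-1)}\varphi_{\theta_\alpha}(u_i).
\]
At an idle server, $Y_i=0$ and $M_i(\alpha)=1$. The \emph{drift} $\LL F$ of a function $F$ is its derivative between jumps plus the sum, over arrivals and completions, of rate times increment.

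\begin{lemma}
\label{lem:drift}
Under any power-of-$d$ policy,
\begin{equation}
\label{eq:drift}
\LL Y_i=a_i-\mu_i\ind{Q_i>0},\qquad
\LL M_i(\alpha)=\big(\mu_i\theta_\alpha\ind{Q_i>0}-(1-e^{-\alpha})a_i\big)M_i(\alpha).
\end{equation}
Moreover, the following hold uniformly for $\alpha$ in bounded subsets of $[-\alpha_0,\infty)$.
\begin{enumerate}
\item[(a)] $0\le Y_i=Q_i+O(1)$ and $M_i(\alpha)=e^{-\alpha Q_i+O(|\alpha|)}$. If $\alpha\ge0$, then $M_i(\alpha)\le1$.
\item[(b)] Give an arrival magnitude $1$ and a completion magnitude $m(u_i)$. A jump of magnitude $\xi$ changes $Y_i$ by $\pm\xi$ and $M_i(\alpha)$ by $O(|\alpha|\xi)M_i(\alpha)$. The completion rate times its magnitude is $O(1)$. Between jumps, $Y_i$ and $\log M_i(\alpha)$ have derivatives $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An arrival adds one to $Y_i$ and multiplies $M_i(\alpha)$ by $e^{-\alpha}$, whether or not the server is idle. At a busy server, $u_i$ grows at rate $\mu_i$, and almost everywhere
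\[
m'=hm-1,\qquad\varphi_\theta'=\theta\varphi_\theta+h(\varphi_\theta-1).
\]
Completions occur at rate $\mu_ih(u_i)$. A completion changes $Y_i$ by $-m(u_i)$ and $M_i(\alpha)$ by $e^{-\alpha(Q_i-1)}(1-\varphi_{\theta_\alpha}(u_i))$. The terms containing $h$ cancel, which gives (\ref{eq:drift}). If the support has a finite right end, then $m\to0$ and $\varphi_\theta\to1$ there, so a completion at that point changes neither function. Parts (a) and (b) follow from these formulas, (\ref{eq:phi}), and the boundedness of $m$ and $hm$.
\end{proof}

For fixed $k$, each test function $F$ that we use, and its rate of variation, grows at most exponentially in $N$. Since $N(t)$ is at most a Poisson variable, Dynkin's formula $\E[F(t)]-F(0)=\int_0^t\E[\LL F]\,ds$ applies.

Under a stable policy there are times $t_n\to\infty$ along which $\E[N(t_n)]$ stays bounded. We write $\avg F=\lim_nt_n^{-1}\int_0^{t_n}\E[F]\,ds$, passing to a subsequence along which the averages we need converge. Then $\avg N\le\lambda k\,\E[T]$ and $\avg{\LL Y_i}=0$, and $\avg{\LL M_i(\alpha)}=0$ for $\alpha\ge0$. In particular, the idle share of capacity,
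\[
U=\frac1k\sum_i\mu_i\ind{Q_i=0},
\]
satisfies $\avg U=\eps$. All of our lower bounds rest on the next lemma.

\begin{lemma}
\label{lem:lower}
Let $\nu$ lie in a fixed compact subset of $(1,\infty)$. Under any stable power-of-$d$ policy, put $\delta_i=\avg{\ind{Q_i=0}+(a_i/\mu_i-\nu)^+}$. Then
\[
\avg{e^{-I(\nu)Q_i/2}}\le C\sqrt{\delta_i}\qquad\text{and}\qquad\avg{Q_i}\ge\frac{\log(1/\delta_i)}{I(\nu)}-C,
\]
where $C$ does not depend on the policy.
\end{lemma}

\begin{proof}
Let $\alpha=I(\nu)$ and $b=(\nu-a_i/\mu_i)^+\le\nu$. By (\ref{eq:I}) and (\ref{eq:drift}),
\begin{align*}
\LL M_i(\alpha)&=\mu_i(1-e^{-\alpha})\big(\nu-a_i/\mu_i-\nu\ind{Q_i=0}\big)M_i(\alpha),\\
\LL M_i(\alpha/2)&\le\mu_i(b-c)M_i(\alpha/2).
\end{align*}
Averaging the first line gives $\avg{bM_i(\alpha)}\le\nu\delta_i$. Averaging the second, and using Lemma~\ref{lem:drift}(a) and the Cauchy--Schwarz inequality, gives
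\[
c\avg{M_i(\alpha/2)}\le\avg{bM_i(\alpha/2)}\le C\avg{b\sqrt{M_i(\alpha)}}\le C\sqrt{\avg b\,\avg{bM_i(\alpha)}}\le C\sqrt{\delta_i}.
\]
This proves the first claim. The second follows by Jensen's inequality.
\end{proof}

\subsection{Scaled JSQ}
\label{sec:scaled}

Scaled JSQ keeps the values $w_iQ_i$ close to a common level. That level must be high enough to protect the class that idles most easily, and we show that it is no higher.

\begin{theorem}
\label{thm:formula}
Combine a pooling symmetric querying rule, having intensities $\nu_j$, with scaled JSQ assignment, having weights $w_j$. Under Assumption~\ref{ass}, in heavy traffic the policy is stable and
\[
\E[T]=\Big(\sum_j\frac{q_j}{w_j}\Big)\Big(\max_j\frac{w_j}{I(\nu_j)}\Big)\log\frac1{1-\lambda}+O(1).
\]
\end{theorem}

\begin{proof}
Put $W=\sum_jq_j/w_j$ and $\tau=\max_jw_j/I(\nu_j)$, and define
\[
\pi_i=\frac1{kWw_i},\qquad X_i=w_iQ_i,\qquad H=\frac1{kW}\sum_iY_i,\qquad x_i=X_i-H.
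\]
Here $\pi$ is a probability distribution on the servers, and $H$ is the common level. By Lemma~\ref{lem:drift},
\begin{equation}
\label{eq:H}
N/k=WH+O(1),\qquad\sum_i\pi_ix_i=O(1),\qquad\LL H=(U-\eps)/W.
\end{equation}
Server $i$ is queried at rate $\lambda\nu_i\mu_i$, so $a_i\le\lambda\nu_i\mu_i=O(1)$. At each server, therefore, rate times magnitude is $O(1)$ for both kinds of jump, and a jump of magnitude $\xi$ changes $H$ by $O(\xi/k)$. For a set $A$ of servers we write $a(A)=\sum_{i\in A}a_i$, and we define $\mu(A)$ and $\pi(A)$ in the same way.

\medskip\noindent\emph{Step 1: long queues receive less work than they can serve.}
Let $A=\{i:X_i>x\}$ for some $x$. Let $s_j$ be the fraction of class $j$ that lies in $A$, and let $\bar s=\sum_j\sigma_js_j=\mu(A)/k$. A job joins $A$ only if every queried server lies in $A$. Since $d\ge2$, this has probability at most
\[
\E\Big[\prod_js_j^{D_j}\Big]\le s_{\max}\,\E\Big[\min_{j:D_j>0}s_j\Big].
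\]
Let $\kappa\in(0,1]$ be a lower bound on the slack in (\ref{eq:pool}). Applying (\ref{eq:pool}) to $J=\{j:s_j>t\}$ and integrating over $t\in(0,1)$ shows that the last expectation is at most $\bar s-\kappa(s_{\max}-s_{\min})$. Consequently
\[
\bar s-\frac{a(A)}{\lambda k}\ \ge\ \bar s(1-s_{\max})+\kappa s_{\max}(s_{\max}-s_{\min})\ \ge\ \kappa\bar s(1-s_{\min})\ \ge\ \kappa\bar s(1-\bar s).
\]
Thus $a(A)\le(1-\kappa(1-\bar s))\mu(A)$ and $a(A^c)\ge\lambda(1+\kappa\bar s)\mu(A^c)$. The measures $\pi$ and $\mu/k$ agree up to constant factors. So there is a constant $\beta\in(0,1)$ such that, for small $\eps$ and all $x$,
\begin{equation}
\label{eq:beta}
\begin{aligned}
a(A)&\le(1-\beta)\mu(A)&&\text{if }A=\{i:x_i>x\}\text{ and }\pi(A)\le3/4,\\
a(A)&\ge(1+\beta)\mu(A)&&\text{if }A=\{i:x_i<x\}\text{ and }\pi(A)\le3/4.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: the queues stay near the common level.}
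For small $\gamma>0$, define
\[
\Phi_\pm=e^{\mp\gamma H}\sum_i\pi_iM_i(\mp\gamma w_i)=(1+O(\gamma))\sum_i\pi_ie^{\pm\gamma x_i},\qquad\Phi=\Phi_++\Phi_-.
\]
Until we fix $\gamma$, constants do not depend on it. We compute the drift by the product rule. The second-order terms in $e^{\mp\gamma H}$, and the terms in which both factors jump, contribute $O(\gamma^2/k)\Phi_\pm$. An idle server has $x_i=-H$. Hence (\ref{eq:drift}) and (\ref{eq:H}) give
\[
\LL\Phi_\pm=\pm\frac\gamma W\Big[\frac1k\sum_i(a_i-\mu_i)e^{\pm\gamma x_i}+Ue^{\mp\gamma H}-(U-\eps)\sum_i\pi_ie^{\pm\gamma x_i}\Big]+O(\gamma^2)\Phi_\pm.
\]
Since $x_i\ge-H$ for all $i$, the two terms containing $U$ together make a nonpositive contribution, for either sign. Therefore
\begin{equation}
\label{eq:phidrift}
\LL\Phi_\pm\le\pm\frac\gamma{Wk}\sum_i(a_i-\mu_i)e^{\pm\gamma x_i}+C(\gamma^2+\gamma\eps)\Phi_\pm.
\end{equation}

Let $x^-$ and $x^+$ be lower and upper quartiles of the $x_i$ under $\pi$. Write $e^{\pm\gamma x_i}=\int_0^\infty\ind{e^{\pm\gamma x_i}>t}\,dt$. We apply (\ref{eq:beta}) for $t\ge e^{\gamma x^-}$ and for $t\ge e^{-\gamma x^+}$ respectively, and bound the rest of each integral trivially. This gives
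\begin{equation}
\label{eq:layer}
\sum_i\big(a_i-(1-\beta)\mu_i\big)e^{\gamma x_i}\le ke^{\gamma x^-},\qquad
\sum_i\big((1+\beta)\mu_i-a_i\big)e^{-\gamma x_i}\le2ke^{-\gamma x^+}.
\end{equation}
The top three quarters of the mass of $\pi$ lie at or above $x^-$, and the overall mean is $O(1)$. So the bottom quarter has mean at most $C-3x^-$. Jensen's inequality on that quarter yields $\Phi_-\ge ce^{3\gamma x^-}$. In the same way, $\Phi_+\ge ce^{-3\gamma x^+}$. Both right-hand sides in (\ref{eq:layer}) are thus at most $Ck\Phi^{1/3}$, and (\ref{eq:phidrift}) becomes
\[
\LL\Phi\le-c\gamma\Phi+C(\gamma^2+\gamma\eps)\Phi+C\gamma\Phi^{1/3}.
\]

Let $\widehat\Phi$ be the same function with $2\gamma$ in place of $\gamma$. Now fix $\gamma$ small enough that $\gamma w_j<I(\nu_j)/2$ for all $j$ and that, for small $\eps$, the first term above dominates the second for both functions. Then, for a constant $C_0$,
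\begin{equation}
\label{eq:collapse}
\LL\Phi\le-c(\Phi-C_0),\qquad\LL\widehat\Phi\le-c(\widehat\Phi-C_0).
\end{equation}

\medskip\noindent\emph{Step 3: large values of $\Phi$ are rare.}
Write $\sum_{\rm jumps}$ for a sum over all possible jumps, weighted by their rates. A jump of magnitude $\xi$ at server $i$ changes $\Phi$ by at most $C\xi(e^{\gamma|x_i|}+\Phi)/k$, and the analogous bound holds for $\widehat\Phi$. Also $\Phi^2\le C\widehat\Phi$, by Jensen's inequality. Hence
\[
\sum_{\rm jumps}|\Delta\Phi|\le C\Phi,\qquad\sum_{\rm jumps}|\Delta\widehat\Phi|\le C\widehat\Phi,\qquad\sum_{\rm jumps}(\Delta\Phi)^2\le C\widehat\Phi/k.
\]
By Taylor's theorem and (\ref{eq:collapse}), the drift of $((\Phi-C_0)^+)^2$ is at most $-2c((\Phi-C_0)^+)^2+C\widehat\Phi/k$. For a large enough constant $C_1$, the function
\[
\Psi=\big((\Phi-C_0)^+\big)^2+C_1\widehat\Phi/k
\]
therefore satisfies
\begin{equation}
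\label{eq:psi}
\LL\Psi\le-c\Psi+C/k,\qquad\sum_{\rm jumps}|\Delta\Psi|\le C(\Psi+1).
\end{equation}

\medskip\noindent\emph{Step 4: the exact exponent for idleness.}
Let $\ell>0$, and consider a state with $H\ge\ell$ and $\Psi\le1$. Then $\Phi\le C_0+1$, so at most $Cke^{\gamma(X_i-\ell)}$ servers have a scaled length of $X_i$ or less. A job that queries server $i$ joins it unless the job also queries another of these servers. By a union bound over the other $d-1$ queries,
\begin{equation}
\label{eq:accept}
a_i\ge\mu_i\big(\lambda\nu_i-Ce^{\gamma(X_i-\ell)}\big).
\end{equation}

We use two exponents: the critical one $\alpha_i=I(\lambda\nu_i)$, and the smaller one $\alpha_i'=\alpha_i-\gamma w_i>0$. By Lemma~\ref{lem:drift}(a), $e^{\gamma X_i}M_i(\alpha_i)\le CM_i(\alpha_i')$. So (\ref{eq:drift}), (\ref{eq:accept}) and the equality in (\ref{eq:I}) give
\begin{equation}
\label{eq:crit}
\LL M_i(\alpha_i)\le-c\ind{Q_i=0}+Ce^{-\gamma\ell}M_i(\alpha_i').
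\end{equation}
By the strict inequality in (\ref{eq:I}), there is a constant $C'$ such that $\LL M_i(\alpha_i')\le-cM_i(\alpha_i')$ whenever $X_i\le\ell-C'$. For larger $X_i$ we have $M_i(\alpha_i')\le Ce^{-\alpha_i'\ell/w_i}$ and $\LL M_i(\alpha_i')\le CM_i(\alpha_i')$. In both cases,
\begin{equation}
\label{eq:subcrit}
\LL M_i(\alpha_i')\le-cM_i(\alpha_i')+Ce^{-\alpha_i'\ell/w_i}.
\end{equation}

The negative term in (\ref{eq:subcrit}) can absorb the error in (\ref{eq:crit}). For suitable constants $C_2$ and $C_3$, the function
\[
B=\frac{C_2}k\sum_i\big(M_i(\alpha_i)+C_3e^{-\gamma\ell}M_i(\alpha_i')\big)
\]
satisfies $\LL B\le-U+C\max_ie^{-\alpha_i\ell/w_i}$ in the states under consideration. None of the constants depends on $\ell$. Since $\alpha_i=I(\nu_i)+O(\eps)$, we can choose
\[
\ell=\tau L+O(1)
\]
so that the last term is at most $\eps/2$. In every state we have $0\le B\le\bar B$ for a constant $\bar B$, as well as $\LL B\le C$ and $U\le1$. These bounds cover the states with $\Psi>1$, and we conclude that
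\begin{equation}
\label{eq:B}
\LL B\le-U+\eps/2+C\Psi\qquad\text{whenever }H\ge\ell.
\end{equation}

\medskip\noindent\emph{Step 5: the upper bound.}
Let $Z=WH+B$ and $f=(Z-W\ell-\bar B)^+$. If $f>0$ then $H>\ell$, so $\LL Z\le-\eps/2+C\Psi$ by (\ref{eq:H}) and (\ref{eq:B}). By Lemma~\ref{lem:drift}(b), the jumps of $Z$ are $O(1/k)$, while $\sum_{\rm jumps}|\Delta Z|$ and the derivative of $Z$ between jumps are $O(1)$. In particular, $\LL f\le C$. Taylor's theorem, the product rule and (\ref{eq:psi}) now give
\begin{align*}
\LL(f^2/2)&\le f\,(-\eps/2+C\Psi)+C/k,\\
\LL(f\Psi)&\le f\,(-c\Psi+C/k)+C\Psi+C(\Psi+1)/k.
\end{align*}
Let $V=f^2/2+C_4f\Psi+C_5\Psi\ge0$. We choose $C_4$ large enough to absorb the terms in $f\Psi$, and then $C_5$ large enough to absorb the terms in $\Psi$. For large $k\eps$, this leaves
\[
\LL V\le-(\eps/2-C/k)f+C/k\le-\eps f/4+C/k.
\]
By Dynkin's formula, the upper time average of $\E[f]$ is at most $C/(k\eps)$. Since $N/k\le W\ell+f+C$ and $\eps L=O(1)$, the policy is stable and $\E[T]\le W\tau L+O(1)$.

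\medskip\noindent\emph{Step 6: the lower bound.}
Take a class $j$ with $w_j/I(\nu_j)=\tau$, and apply Lemma~\ref{lem:lower} to its servers with $\nu=\nu_j$. Here $\delta_i$ is just the idle fraction, and its average over the class is at most $\eps/\sigma_j$. By convexity, the class average of $\avg{X_i}$ is at least $\tau L-C$. From (\ref{eq:collapse}) we have $\avg\Phi\le C_0$, so $\sum_i\pi_i\avg{|X_i-H|}\le C$. Hence $\avg H\ge\tau L-C$, and (\ref{eq:H}) gives $\E[T]\ge W\tau L-C$.
\end{proof}

The constants in this proof stay bounded under small changes of the $q_j$. Rounding class sizes to integers changes the coefficient by $O(1/k)$, and is therefore harmless.

\subsection{Optimization}
\label{sec:opt}

For given intensities, the coefficient in Theorem~\ref{thm:formula} is smallest when $w_j=I(\nu_j)$, and it then equals $\sum_jq_j/I(\nu_j)$. It remains to divide the $d$ queries among the classes:
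\begin{equation}
\label{eq:K}
K^*=\min\Big\{\sum_j\frac{q_j}{I(\nu_j)}\;:\;\sum_j\sigma_j\nu_j=d,\ \ \nu_j>1\Big\}.
\end{equation}
We do not assume that $1/I$ is convex, so in (\ref{eq:K}) we allow each class to be divided first into finitely many subclasses. The problem reduces to finding a price $p>0$ for a query. Let
\[
b_j(p)=\min_{\nu>1}\Big\{\frac1{I(\nu)}+p\mu_j\nu\Big\}.
\]

\begin{lemma}
\label{lem:dual}
The minimum in (\ref{eq:K}) is attained with at most two subclasses per class, and
\[
K^*=\max_{p>0}\Big\{\sum_jq_jb_j(p)-pd\Big\}.
\]
\end{lemma}

\begin{proof}
Call the expression in braces $g(p)$. Every feasible value in (\ref{eq:K}) is at least $g(p)$. The minimizers in $b_j(p)$ form a compact set; let $\underline\nu_j$ be the smallest and $\overline\nu_j$ the largest. The function $g$ is concave, with right derivative $\sum_j\sigma_j\underline\nu_j-d$ and left derivative $\sum_j\sigma_j\overline\nu_j-d$. The minimizers tend to $\infty$ as $p\to0$ and to $1$ as $p\to\infty$. So $g$ has a maximizer $p$, at which $\sum_j\sigma_j\underline\nu_j\le d\le\sum_j\sigma_j\overline\nu_j$. Divide every class between $\underline\nu_j$ and $\overline\nu_j$, in the common proportion that meets the constraint. The resulting value is $g(p)$.
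\end{proof}

For exponential sizes, $1/I(\nu)=1/\log\nu$ is strictly convex and no class is divided. The unique solution makes $\mu_j\nu_j\log^2\nu_j$ the same for all $j$.

Meeting the intensities is not enough, because the querying rule must also be pooling. We ensure this by reserving one query.

\begin{definition}
Take a solution of (\ref{eq:K}) and treat its subclasses as classes. The policy \textbf{JLI-$d$} (Join the server Likeliest to Idle) draws the classes of its $d$ queries independently. The first is of class $j$ with probability $\sigma_j$. Each of the others is of class $j$ with probability $\sigma_j(\nu_j-1)/(d-1)$. The job joins a queried server with the smallest $I(\nu_i)Q_i$.
\end{definition}

JLI-$d$ does not depend on the load. It observes only the classes and queue lengths of the servers it queries.

\begin{theorem}
\label{thm:opt}
Under Assumption~\ref{ass}, there is a constant $C$ such that every power-of-$d$ policy, at every $k$ and every $\lambda<1$, satisfies
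\[
\E[T]\ge K^*\log\frac1{1-\lambda}-C.
\]
In heavy traffic, JLI-$d$ satisfies $\E[T]\le K^*\log\frac1{1-\lambda}+C$.
\end{theorem}

\begin{proof}
The querying rule of JLI-$d$ has intensities $\nu_j$. For a nonempty proper set $J$ of classes, the first query falls in $J$ with probability $\sum_{j\in J}\sigma_j$, and the second independently falls in $J$ with probability less than one. The rule is therefore pooling, and the upper bound follows from Theorem~\ref{thm:formula}.

Now consider any stable policy. Define the intensity of server $i$ as
\begin{equation}
\label{eq:n}
n_i=\lambda k\,\Prob(\text{a job queries server }i)/\mu_i.
\end{equation}
Queries are independent of the past, so $a_i\le n_i\mu_i$ at all times. Also $\sum_i\mu_in_i\le kd$. Let $\delta_i$ be the idle fraction of server $i$, so that $\sum_i\mu_i\delta_i=k\eps$.

Let $p$ be the maximizer in Lemma~\ref{lem:dual}, and write $b_j=b_j(p)$. Choose $1<\nu_-<\nu_+$ such that $1/I(\nu_-)\ge b_j$ and $p\mu_j\nu_+\ge b_j$ for all $j$. We claim that
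\begin{equation}
\label{eq:perserver}
\avg{Q_i}\ge(b_i-p\mu_in_i)L-C-C\delta_i/\eps.
\end{equation}
If $n_i>\nu_+$, the right-hand side is negative. Otherwise, apply Lemma~\ref{lem:lower} with $\nu=\max(n_i,\nu_-)$. Then $1/I(\nu)\ge b_i-p\mu_in_i$ and $\log(1/\delta_i)\ge L-\delta_i/\eps$, which proves the claim. Averaging (\ref{eq:perserver}) over the servers gives
\[
\E[T]\ge\avg N/k\ge\Big(\sum_jq_jb_j-pd\Big)L-C=K^*L-C.\qedhere
\]
\end{proof}

\subsection{Using speeds at only one decision point}
\label{sec:one}

To give up speed information when querying is to query uniformly. For assignment, we use the following class of rules.

\begin{definition}
An assignment rule is \textbf{monotone} if, for every $\ell$ and every history, whenever $n$ of the queried servers hold fewer than $\ell$ jobs, the job joins one of these $n$ servers with probability at least $n/d$.
\end{definition}

Any rule that never gives a longer queue a higher probability than a shorter one is monotone. Examples are JSQ with arbitrary tie-breaking, even by speed, and the rule that joins an idle queried server if it can and a uniformly chosen one otherwise. We do not treat speed-blind rules that sometimes prefer longer queues.

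\begin{theorem}
\label{thm:one}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Every power-of-$d$ policy with monotone assignment has $\E[T]\ge(1-o(1))L/I(d)$ as $\lambda\to1$, uniformly over $k$ and over policies. In heavy traffic, WJSQ-$d$ has $\E[T]=L/I(d)+O(1)$. Unless all speeds are equal, $1/I(d)>K^*$.
\item[(b)] Suppose that querying is uniform. If $(\sum_{j\in J}q_j)^d>\sum_{j\in J}\sigma_j$ for some set $J$, then no assignment rule is stable for $\lambda$ near one. If the opposite strict inequality holds for every nonempty proper $J$, then in heavy traffic the least $\E[T]$ over all assignment rules is $L\sum_jq_j/I(d/\mu_j)+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The idea is that a monotone rule cannot keep a heavily queried server short. Take a stable policy, and define $n_i$ by (\ref{eq:n}). Monotonicity gives
\[
\sum_{i:Q_i<\ell}a_i\ge\sum_{i:Q_i<\ell}\mu_in_i/d\qquad\text{for every }\ell.
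\]
Fix a small $\alpha>0$. Since $e^{-\alpha Q}$ is a positive combination of the indicators $\ind{Q<\ell}$,
\[
\sum_ia_ie^{-\alpha Q_i}\ge\sum_i\frac{\mu_in_i}d\,e^{-\alpha Q_i}.
\]
Put $y_i=\mu_i\avg{e^{-\alpha Q_i}}$. From $\avg{\LL M_i(\alpha)}=0$ and Lemma~\ref{lem:drift} we get $\avg{a_ie^{-\alpha Q_i}}\le(1+C_6\alpha)y_i$, where $C_6$ does not depend on $\alpha$. Hence
\[
\sum_i(n_i/d-1-C_6\alpha)\,y_i\le0.
\]
Let $\nu=d(1+(C_6+1)\alpha)$. The coefficient of $y_i$ is at least $\alpha$ when $n_i>\nu$, and at least $-2$ otherwise. Therefore
\[
\sum_iy_i\le\frac3\alpha\sum_{i:n_i\le\nu}y_i.
\]
If $n_i\le\nu$, then Lemma~\ref{lem:lower} and Jensen's inequality give $y_i\le C\mu_i\delta_i^{\alpha/I(\nu)}$, where $\delta_i$ is the idle fraction. Since $\sum_i\mu_i\delta_i=k\eps$, concavity yields $\sum_iy_i\le(Ck/\alpha)\,\eps^{\alpha/I(\nu)}$. Speeds are bounded below, so one more use of Jensen's inequality gives
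\[
\E[T]\ge\frac{\avg N}k\ge\frac L{I(\nu)}-\frac{\log(C/\alpha)}\alpha.
\]
Letting $\eps\to0$ and then $\alpha\to0$ proves the lower bound.

The statement about WJSQ-$d$ is Theorem~\ref{thm:formula} with $\nu_j=d$ and $w_j=1$. Finally, suppose that $\mu_1>\mu_2$. Start from $\nu_j=d$ in (\ref{eq:K}) and move $t$ queries per job from class 1 to class 2. The objective changes by $t(1/\mu_2-1/\mu_1)(1/I)'(d)+O(t^2)$, which is negative for small $t>0$.

(b) Jobs that query only servers with classes in $J$ arrive at rate $\lambda k(\sum_{j\in J}q_j)^d$. Under a stable policy $\avg{a_i}\le\mu_i$, so this rate is at most $k\sum_{j\in J}\sigma_j$. This proves the first claim. In the second case uniform querying is pooling, with $\nu_j=d/\mu_j$. Theorem~\ref{thm:formula} with $w_j=I(\nu_j)$ gives the upper bound. For any stable assignment rule, Lemma~\ref{lem:lower} and $\avg U=\eps$ show that the average of $\avg{Q_i}$ over class $j$ is at least $L/I(\nu_j)-C$. Summing over the classes gives the lower bound.
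\end{proof}

Uniform querying can thus cost stability. Monotone assignment costs the factor $1/(I(d)K^*)$, which is finite for each system. Let $\Gamma(r)$ be the supremum of this factor over all class fractions and speeds with $\mu_{\max}/\mu_{\min}\le r$.

\begin{theorem}
\label{thm:price}
Fix $d\ge2$ and a size distribution satisfying Assumption~\ref{ass}. Let $x_r$ solve $x_rI(x_r)=r$. Then $\Gamma(r)=\Theta(I(x_r))$ as $r\to\infty$. In particular, $\Gamma(r)=\Theta(\log r)$ for phase-type sizes, and $\Gamma(r)=\Theta(\sqrt r)$ for sizes bounded away from zero. For exponential sizes, $\Gamma(r)\sim\log r/\log d$.
\end{theorem}

\begin{proof}
Take any such system and a solution of (\ref{eq:K}), and let $x=2d/\mu_{\min}$. Since $\sum_jq_j\nu_j\le d/\mu_{\min}$, at least half of the servers have $\nu_j\le x$. Since $\sum_j\sigma_j\nu_j=d$, at least half of the capacity belongs to servers with $\nu_j\le2d$. These make up a fraction at least $1/(2r\mu_{\min})=x/(4dr)$ of all servers. Thus
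\[
K^*\ge\max\Big\{\frac1{2I(x)},\ \frac x{4dr\,I(2d)}\Big\}\ge\frac c{I(x_r)},
\]
where we use the first term if $x\le x_r$ and the second otherwise.

Conversely, for any $x>1$, take a slow and a fast class with speed ratio $r$ and $\sigma_S=1/(2x)$. Then $q_F\le q_F/q_S=\sigma_F/(r\sigma_S)\le2x/r$. Setting $\nu_S=x$ leaves $\nu_F\ge d-1/2\ge3/2$, so
\begin{equation}
\label{eq:example}
K^*\le\frac1{I(x)}+\frac{2x}{r\,I(3/2)}.
\end{equation}
At $x=x_r$ this is at most $C/I(x_r)$, which proves the general claim.

By (\ref{eq:I}), $I(\nu)=-\log\E[e^{-\theta S}]$ for a value $\theta$ with $\theta/\nu\to1$ as $\nu\to\infty$. A phase-type distribution has a rational Laplace transform, so $I(\nu)=\Theta(\log\nu)$. If $S\ge s_0>0$, then $s_0\theta\le I(\nu)\le\theta$, so $I(\nu)=\Theta(\nu)$. These estimates give the two stated orders.

For exponential sizes, Jensen's inequality and $\mu_{\min}\ge1/r$ give $K^*\ge1/\log(\sum_jq_j\nu_j)\ge1/\log(dr)$. Taking $x=r/\log^2r$ in (\ref{eq:example}) gives a system with $K^*\le(1+o(1))/\log r$.
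\end{proof}

\subsection{JSQ-($d_F$,$d_S$)}

Using speeds at both decision points does not by itself secure the gain. Consider the JSQ-($d_F$,$d_S$) policy of~\cite{gardner}, which queries $d_F$ fast and $d_S$ slow servers in a two-class system. When all of them are busy, it chooses the fast class with probability $p_F$ and the slow class otherwise, and joins the shortest queried queue of that class. A second parameter $p_S$ matters only when a queried server is idle.

\begin{proposition}
\label{prop:source}
Let Assumption~\ref{ass} hold and let $d_F,d_S\ge2$. For all $k$, $\lambda$, $p_F$ and $p_S$, JSQ-($d_F$,$d_S$) has
\[
\E[T]\ge\Big(\frac{q_F}{I(d_F)}+\frac{q_S}{I(d_S)}\Big)L-C.
\]
\end{proposition}

\begin{proof}
We may assume that the policy is stable and that $\eps$ is small. Since $\avg U=\eps$, jobs that query an idle server arrive at average rate $O(k\eps)$. Neither class can receive work faster than it can serve it, so $p_F\le\sigma_F+O(\eps)$ and $1-p_F\le\sigma_S+O(\eps)$. Jobs that query no idle server therefore reach a given fast server at rate at most $\lambda d_Fp_F/q_F\le d_F\mu_F+O(\eps)$, in every state. With $\nu=d_F$, the quantities $\delta_i$ of Lemma~\ref{lem:lower} thus average $O(\eps)$ over the fast servers. The same holds for the slow servers with $\nu=d_S$. The lemma and convexity complete the proof.
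\end{proof}

This coefficient exceeds $1/I(d_F+d_S)$. At high enough load, JSQ-($d_F$,$d_S$) is therefore beaten by WJSQ-$d$ with the same number of queries. The reason is that it never compares a busy fast server with a busy slow one.

\section{Numerical Results}
\label{sec:numerical}

Table~\ref{tab} evaluates our formulas for two classes, exponential sizes and $d=4$. The first three rows use parameter settings from~\cite{gardner}. The entries are coefficients of $\log\frac1{1-\lambda}$, so they need not rank the policies correctly at moderate load.

\begin{table}[h]
\centering
\begin{tabular}{|cc|ccc|c|c|c|}
\hline
&&\multicolumn{3}{c|}{Uniform querying}&&&\\
$q_F$&$r$&JSQ-4&SED-4&best assignment&WJSQ-4&JSQ-(2,2)&JLI-4\\
\hline
0.2&5&2.74&0.99&0.95&0.72&$\ge1.44$&0.66\\
0.5&10&1.27&1.78&0.80&0.72&$\ge1.44$&0.63\\
0.2&10&unstable&unstable&unstable&0.72&$\ge1.44$&0.61\\
0.1&100&unstable&unstable&unstable&0.72&$\ge1.44$&0.41\\
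\hline
\end{tabular}
\caption{Heavy-traffic coefficients when a fraction $q_F$ of the servers are $r$ times faster than the rest.}
\label{tab}
\end{table}

At these moderate speed ratios, querying in proportion to speed captures most of the available gain, and the advantage of JLI-$d$ grows with $r$. In the second row SED-4 is worse than JSQ-4. SED weights a slow queue ten times as heavily as a fast one, while the best ratio under uniform querying is $\log22/\log2.2\approx3.9$.

The size distribution matters even when all servers are identical. The coefficient $1/I(2)$ of JSQ-2 is $1.44$ for exponential sizes, $1.04$ for Erlang-2 sizes and $0.63$ for constant sizes. It depends on the Laplace transform of the job size, and not just on its first two moments.

\section{Conclusion}
\label{sec:conclusion}

In heavy traffic, the two decision points have distinct roles. Querying sets the least number of jobs that each server must hold to avoid idling. Assignment decides whether each server holds only that number. A monotone rule cannot exploit extra queries to slow servers, so with such a rule heterogeneity can be neutralized but yields no first-order gain. JLI-$d$ coordinates the two decisions and comes within an additive constant of every power-of-$d$ policy, including those whose assignment rule sees the whole system.

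Several questions remain. Our proof needs light-tailed job sizes, although $I(\nu)$ is defined for every distribution with finite mean, and we do not know how far Theorem~\ref{thm:formula} extends. Our additive constants are not explicit. Finally, a speed-blind assignment rule that is not monotone might infer a server's speed from its queue length, and it is open how much of the gap in Theorem~\ref{thm:price} such a rule can recover.

\begin{thebibliography}{99}

\bibitem{jaleel}
J.~Abdul Jaleel, S.~Doroudi, K.~Gardner, and A.~Wickeham.
A general ``power-of-$d$'' dispatching framework for heterogeneous systems.
\emph{Queueing Systems}, 102:431--480, 2022.

\bibitem{ar}
R.~Aghajani and K.~Ramanan.
The hydrodynamic limit of a randomized load balancing network.
\emph{Annals of Applied Probability}, 29(4), 2019.

\bibitem{bm}
S.~Bhambay and A.~Mukhopadhyay.
Asymptotic optimality of speed-aware JSQ for heterogeneous service systems.
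\emph{Performance Evaluation}, 2022.

\bibitem{blp}
M.~Bramson, Y.~Lu, and B.~Prabhakar.
Asymptotic independence of queues under randomized load balancing.
\emph{Queueing Systems}, 71:247--292, 2012.

\bibitem{blptail}
M.~Bramson, Y.~Lu, and B.~Prabhakar.
Decay of tails at equilibrium for FIFO join the shortest queue networks.
\emph{Annals of Applied Probability}, 23(5), 2013.

\bibitem{bdm}
A.~Braverman, J.~G. Dai, and M.~Miyazawa.
Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach.
\emph{Stochastic Systems}, 7(1), 2017.

\bibitem{bfl}
G.~Brightwell, M.~Fairthorne, and M.~Luczak.
The supermarket model with bounded queue lengths in equilibrium.
\emph{Journal of Statistical Physics}, 173, 2018.

\bibitem{chenye}
H.~Chen and H.-Q. Ye.
Asymptotic optimality of balanced routing.
\emph{Operations Research}, 60(1):163--179, 2012.

\bibitem{es}
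A.~Eryilmaz and R.~Srikant.
Asymptotically tight steady-state queue length bounds implied by drift conditions.
\emph{Queueing Systems}, 72:311--359, 2012.

\bibitem{fc}
S.~Foss and N.~Chernova.
On the stability of a partially accessible multi-station queue with state-dependent routing.
\emph{Queueing Systems}, 29:55--73, 1998.

\bibitem{gardner}
K.~Gardner, J.~Abdul Jaleel, A.~Wickeham, and S.~Doroudi.
Scalable load balancing in the presence of heterogeneous servers.
arXiv:2006.13987, 2020.

\bibitem{hkvh}
T.~Hellemans, G.~Kielanski, and B.~Van Houdt.
Performance of load balancers with bounded maximum queue length in case of non-exponential job sizes.
\emph{IEEE/ACM Transactions on Networking}, 2023.

\bibitem{hvh}
T.~Hellemans and B.~Van Houdt.
Mean waiting time in large-scale and critically loaded power of $d$ load balancing systems.
arXiv:2004.00876, 2020.

\bibitem{hlm}
D.~Hurtado-Lange and S.~T. Maguluri.
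Throughput and delay optimality of power-of-$d$ choices in inhomogeneous load balancing systems.
\emph{Operations Research Letters}, 49(4), 2021.

\bibitem{liuying}
X.~Liu and L.~Ying.
Zero-waiting load balancing with heterogeneous servers in heavy traffic.
arXiv:2509.23918, 2025.

\bibitem{mitz}
M.~Mitzenmacher.
The power of two choices in randomized load balancing.
\emph{IEEE Transactions on Parallel and Distributed Systems}, 12(10):1094--1104, 2001.

\bibitem{mm}
A.~Mukhopadhyay and R.~Mazumdar.
Analysis of randomized join-the-shortest-queue (JSQ) schemes in large heterogeneous processor-sharing systems.
\emph{IEEE Transactions on Control of Network Systems}, 3(2):116--126, 2016.

\bibitem{ptw}
Y.~Peres, K.~Talwar, and U.~Wieder.
Graphical balanced allocations and the $(1+\beta)$-choice process.
\emph{Random Structures \& Algorithms}, 47(4):760--775, 2015.

\bibitem{vcm}
S.~M. Varma, F.~Castro, and S.~T. Maguluri.
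Power-of-$d$ choices load balancing in the sub-Halfin--Whitt regime.
arXiv:2208.07539, 2022.

\bibitem{vdk}
N.~Vvedenskaya, R.~Dobrushin, and F.~Karpelevich.
Queueing system with selection of the shortest of two queues: an asymptotic approach.
\emph{Problemy Peredachi Informatsii}, 32(1):20--34, 1996.

\end{thebibliography}

\end{document}
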